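# On the split rank of the big-M formulation of Stanley's triangulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a poset with $d$ elements and width $w\ge2$. Qu and Lee showed that big-M lifting of the facets of the simplices in Stanley's triangulation describes their Cayley polytope only when $P$ is a chain up to one element. We ask how many rounds of split cuts, equivalently of mixed-integer rounding cuts, produce the missing facets. We prove that this number is at least $\lfloor w/2\rfloor-1$ and at most $\frac{w-1}{2}\log_2^2(d/w)+O(w\log(2d/w))$. Disjoint unions of equal chains attain the upper bound, with its leading constant, uniformly in $w$ as $d/w\to\infty$. In particular, the Freudenthal triangulation needs $\Theta(d)$ rounds. Two equal chains need $(\frac12+o(1))\log_2^2d$ rounds, although their triangulation has exponentially many simplices.

## 1. Introduction

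For a permutation $\sigma$ of $V=[d]$, put $\Delta_\sigma:=\{x:0\le x_{\sigma_1}\le\dots\le x_{\sigma_d}\le1\}$. As $\sigma$ ranges over the set $\mathcal L$ of linear extensions of a poset $P$ on $V$, these simplices triangulate the order polytope of $P$ [14]. Selecting one of them with binary variables $z_\sigma$ leads to the Cayley polytope

$$\mathcal D:=\operatorname{conv}\bigcup_{\sigma\in\mathcal L}\bigl(\Delta_\sigma\times\{\mathbf e_\sigma\}\bigr)\subset\mathbb R^V\times\mathbb R^{\mathcal L}.$$

Lifting the facet-describing inequalities of the $\Delta_\sigma$ with optimal big-M coefficients gives a relaxation $\mathcal R\supset\mathcal D$. Qu and Lee [11, Theorem 3.6] proved that $\mathcal R=\mathcal D$ exactly when $P$ becomes a chain after one element is deleted. They also found that the other facets of $\mathcal D$ can have exponentially large coefficients; see [12] for arbitrary families of such simplices.

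A solver that starts from $\mathcal R$ has to find the other facets by general-purpose cutting planes. We therefore ask for the *split rank* $\operatorname{rk}(P)$, the number of rounds of split cuts [3] that turn $\mathcal R$ into $\mathcal D$. A round of split cuts has the same effect as a round of mixed-integer rounding (MIR) cuts [9].

The closest earlier results are the characterization of rank zero just quoted, and a family of disjunctions of two polytopes for which one round of MIR cuts completes the lifted description [10, Theorem 14]. Sequential convexification [1] gives $\operatorname{rk}(P)<|\mathcal L|$, and repeatedly halving the set of simplices gives $\operatorname{rk}(P)\le\lceil\log_2|\mathcal L|\rceil$. The latter bound is of order $d$ for two equal chains and $d\log d$ for an antichain. For other mixed-integer sets, Dey [5] proved lower bounds that are logarithmic in a number of integer points, and linear lower bounds are known for some polytopes in the unit cube [4].

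*Contributions.* Let $w\ge2$ be the width of $P$, and put $m:=d/w$. Every poset satisfies

$$\lfloor w/2\rfloor-1\ \le\ \operatorname{rk}(P)\ \le\ \tfrac{w-1}{2}\log_2^2m+O(w\log 2m)$$

(Theorems 4.4 and 3.2). Thus the width determines the rank up to a factor $O(\log^2 2m)$ once $w\ge4$. For bounded width, the rank is polylogarithmic in $d$. For the disjoint union of $w$ chains with $m\ge4$ elements each, Theorem 5.3 gives the matching lower bound, so that

$$\operatorname{rk}(P)=\tfrac{w-1}{2}\log_2^2m+O(w\log m\log\log m).$$

For $d\ge4$, the largest rank with given $d$ and $w$ is therefore $\Theta(w\log^2(2d/w))$ (Corollary 5.4). The Freudenthal triangulation of a box has rank $\Theta(d)$, however fine the grid (Corollary 4.5). Large coefficients are not the obstacle: each lower bound holds for a single inequality with $x$-coefficients in $\{0,\pm1\}$.

The upper bound recurses at a midpoint, as in Savitch's theorem [13]. One round of cuts can serve both halves at once, which branching cannot (Remark 5.5); compare the separations in [2]. The lower bounds come from a game on perfect matchings. Keeping the larger side of a split is the device of [5], and following a dense family of paths through a shrinking window is inspired by the depth lower bounds of [7, 8]. For two permutations, our obstruction is an alternating cycle, as in [6].

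*Outline.* Section 2 describes the inequalities that a given number of rounds can derive. Section 3 proves the upper bound. Section 4 introduces the game and applies it to antichains, and Section 5 applies it to unions of chains.

*Notation.* We write $\mathbf e_S$ for the indicator vector of a set $S$, and $\alpha(S):=\sum_{i\in S}\alpha_i$. An *ideal* is a down-closed subset of a poset. Logarithms have base two, and all implied constants are absolute.

## 2. Preliminaries

### 2.1. The big-M relaxation

Let $Z:=\{z\in\mathbb R^{\mathcal L}_+:\sum_\sigma z_\sigma=1\}$. In [11], this equation is used to eliminate one indicator, which has no effect on split cuts. The support function $h_\sigma(\alpha):=\max_{x\in\Delta_\sigma}\alpha^{\mathsf T}x$ is the largest suffix sum of $\alpha$ along $\sigma$, the empty suffix included. By [11, Proposition 3.1], $\mathcal D$ is described by $z\in Z$ and the inequalities

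$$\alpha^{\mathsf T}x\le\sum_{\sigma\in\mathcal L}h_\sigma(\alpha)z_\sigma,\qquad\alpha\in\mathbb R^V.\tag{$F_\alpha$}$$

Call $\pm\mathbf e_i$ and $\mathbf e_i-\mathbf e_j$ ($i\ne j$) the *roots*. The relaxation $\mathcal R$ is given by $z\in Z$ and $(F_\alpha)$ for all roots $\alpha$, that is, by

$$0\le x_i\le1,\qquad x_i-x_j\le\sum_{\sigma:\ j\text{ precedes }i}z_\sigma .$$

The lifted facet-describing inequalities are among these [11, Corollary 3.8], and the others follow from them by summing along chains.

### 2.2. Split closures

The *split closure* of a polytope $Q\subset\mathbb R^V\times Z$ is

$$Q':=\bigcap_{\pi\in\mathbb Z^{\mathcal L},\ \pi_0\in\mathbb Z}\operatorname{conv}\bigl(\{(x,z)\in Q:\pi^{\mathsf T}z\le\pi_0\}\cup\{(x,z)\in Q:\pi^{\mathsf T}z\ge\pi_0+1\}\bigr).$$

Put $\mathcal R^0:=\mathcal R$ and $\mathcal R^{t+1}:=(\mathcal R^t)'$. All these sets contain $\mathcal D$, and $\operatorname{rk}(P)$ is the least $t$ with $\mathcal R^t=\mathcal D$. For $K\subset\mathcal L$, let $Q[K]$ be the face of $Q$ on which $z$ is supported in $K$.

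**Lemma 2.1.** *For every $K\subset\mathcal L$,*
$$Q'[K]=\bigcap_{K=K_1\sqcup K_2}\operatorname{conv}(Q[K_1]\cup Q[K_2]),$$
*where a part may be empty. In particular, $Q'$ is a polytope.*

*Proof.* First let $K=\mathcal L$. The choice $(\pi,\pi_0)=(\mathbf e_{K_2},0)$ gives the term for $K_1\sqcup K_2$. For arbitrary $(\pi,\pi_0)$, put $K_1:=\{\sigma:\pi_\sigma\le\pi_0\}$ and $K_2:=\mathcal L\setminus K_1$. The two sides of the split contain $Q[K_1]$ and $Q[K_2]$, so no other splits are needed. For general $K$, note that a convex combination has $z$ supported in $K$ only if all its terms with positive weight do. ∎

### 2.3. The rank of a single inequality

Let $\rho(K,\alpha)$ be the least $t$ such that $(F_\alpha)$ holds on $\mathcal R^t[K]$. It is nondecreasing in $K$. It vanishes if $|K|\le1$ or if $\alpha$ is a nonnegative multiple of a root. Moreover, $\operatorname{rk}(P)=\max_\alpha\rho(\mathcal L,\alpha)$.

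A decomposition $\alpha=\sum_i\beta^i$ is *$K$-tight* if $h_\sigma(\alpha)=\sum_ih_\sigma(\beta^i)$ for every $\sigma\in K$.

**Lemma 2.2.**

(a) *If $K=K_1\cup\dots\cup K_p$, then $\rho(K,\alpha)\le\lceil\log p\rceil+\max_i\rho(K_i,\alpha)$.*

(b) *If $\alpha=\sum_i\beta^i$ is $K$-tight, then $\rho(K,\alpha)\le\max_i\rho(K,\beta^i)$.*

*Proof.* For (a), apply Lemma 2.1 along a balanced binary tree with $p$ leaves. For (b), add the inequalities $(F_{\beta^i})$. ∎

Part (a) shows that $\rho$ is finite. The next lemma says that these two rules account for every derivation.

**Lemma 2.3.** *Let $K\ne\varnothing$ and $t:=\rho(K,\alpha)$. Then $\alpha$ has a $K$-tight decomposition with the following property.*

(a) *If $t=0$, each summand is a nonnegative multiple of a root.*

(b) *If $t\ge1$, each summand $\beta$ has a partition $K=K_1\sqcup K_2$ with $\rho(K_1,\beta),\rho(K_2,\beta)\le t-1$.*

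*Proof.* Work in the affine space of pairs $(x,z)\in\mathbb R^V\times\mathbb R^K$ with $\sum_\sigma z_\sigma=1$. Every affine function on it is uniquely of the form $c^{\mathsf T}z-\beta^{\mathsf T}x$.

Write $\mathcal R^t[K]=\bigcap_iQ_i$. If $t=0$, each $Q_i$ is given by $z\ge0$ and the inequality of one root. If $t\ge1$, the $Q_i$ are the convex hulls in Lemma 2.1, with $Q=\mathcal R^{t-1}$.

By Farkas' lemma, the slack of $(F_\alpha)$ is a sum of functions $(c^i)^{\mathsf T}z-(\beta^i)^{\mathsf T}x$, the $i$th of which is nonnegative on $Q_i$. Each $Q_i$ contains $\Delta_\sigma\times\{\mathbf e_\sigma\}$ for $\sigma\in K$, so $c^i_\sigma\ge h_\sigma(\beta^i)$. By subadditivity of $h_\sigma$,

$$h_\sigma(\alpha)=\sum_ic^i_\sigma\ge\sum_ih_\sigma(\beta^i)\ge h_\sigma(\alpha).$$

Equality holds throughout. Hence the decomposition is $K$-tight and $(F_{\beta^i})$ holds on $Q_i$. The description of the $Q_i$ now gives (a) and (b). ∎

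**Example 2.4.** For the antichain on $[3]$, the vector $\alpha=(1,1,-1)$ gives a facet of $\mathcal D$ that lifting misses [11, Example 3.9]. On the permutations in which $1$ precedes $3$, the decomposition $(\mathbf e_1-\mathbf e_3)+\mathbf e_2$ is tight. On the other three, $(\mathbf e_2-\mathbf e_3)+\mathbf e_1$ is tight. So this facet has rank one.

## 3. An upper bound in terms of the width

By Dilworth's theorem, every $S\subset V$ is a union of $w$ disjoint chains, some possibly empty. An ideal of $P|_S$ is determined by the number of elements it takes from each chain. If its size is prescribed, the longest chain can be omitted. By the AM–GM inequality, $P|_S$ therefore has at most $(1+|S|/w)^w$ ideals, and at most $(1+|S|/w)^{w-1}$ ideals of any one size.

Call $\beta$ *balanced on $K$* if $\beta(V)=0$ and all prefix sums of $\beta$ along each $\sigma\in K$ are nonnegative. Then $h_\sigma(\beta)=0$ for $\sigma\in K$.

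**Lemma 3.1.** *If $\beta$ is balanced on $K$ and its support $S$ has at most $2^q+1$ elements, then*
$$\rho(K,\beta)\le\sum_{j=1}^q\Bigl\lceil\log w+(w-1)\log\Bigl(1+\frac{2^j+1}{w}\Bigr)\Bigr\rceil .$$

*Proof.* We use induction on $q$. If $q=0$, then $\beta$ is a nonnegative multiple of a root. Let $q\ge1$ and $s:=2^{q-1}$. We may assume that $|S|>s+1$.

Classify $\sigma\in K$ by the set $A$ of the first $s$ elements of $S$ in $\sigma$, together with the next element $p$ of $S$. The set $A$ is an ideal of $P|_S$ of size $s$, and $p$ is minimal in $S\setminus A$. Hence there are at most $w(1+|S|/w)^{w-1}$ classes.

Fix a class. Let $\beta^1$ agree with $\beta$ on $A$, equal $-\beta(A)$ at $p$, and vanish elsewhere. Put $\beta^2:=\beta-\beta^1$. Along any $\sigma$ in the class, the prefix sums of $\beta^1$ equal those of $\beta$ before $p$ and vanish from $p$ on. Those of $\beta^2$ vanish before $p$ and equal those of $\beta$ from $p$ on.

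Both vectors are thus balanced on the class, so $\beta=\beta^1+\beta^2$ is tight there. Their supports lie in $A\cup\{p\}$ and $S\setminus A$, each of size at most $s+1$. Apply the induction hypothesis and both parts of Lemma 2.2. ∎

**Theorem 3.2.** *Every poset with $d$ elements and width $w\ge2$ satisfies, with $m=d/w$,*
$$\operatorname{rk}(P)\le\tfrac{w-1}{2}\log^2m+O(w\log2m).$$

*Proof.* Fix $\alpha$. Classify $\sigma\in\mathcal L$ by its first element $a$, its last element $b$, and its shortest suffix $F$ with $\alpha(F)=h_\sigma(\alpha)$. The set $I:=V\setminus F$ is an ideal, so there are at most $w^2(1+m)^w$ classes. By Lemma 2.2(a), passing to one class costs $O(w\log2m)$ rounds.

In a class we have $\alpha(F)\ge0\ge\alpha(I)$. Put
$$\beta:=\alpha-\alpha(F)\mathbf e_b-\alpha(I)\mathbf e_a .$$
Then $\beta(V)=0$, and every proper nonempty suffix $G$ has $\beta(G)=\alpha(G)-\alpha(F)\le0$. So $\beta$ is balanced on the class. Because $h_\sigma(\mathbf e_b)=1$ and $h_\sigma(-\mathbf e_a)=0$, the decomposition $\alpha=\beta+\alpha(F)\mathbf e_b+|\alpha(I)|(-\mathbf e_a)$ is tight. By Lemma 2.2(b), it remains to estimate the sum in Lemma 3.1 for $q=\lceil\log d\rceil$.

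The ceilings and the terms $\log w$ contribute at most $q(1+\log w)=O(w\log2m)$. The numbers $\log(1+(2^j+1)/w)$ with $2^j\le w$ have sum $O(1)$. Each of the others is at most $2+\log(2^j/w)$, and these values of $\log(2^j/w)$ are spaced by one in $(0,1+\log m)$. The others therefore sum to at most $\frac12\log^2m+O(\log2m)$. ∎

## 4. Lower bounds from perfect matchings

### 4.1. A game

Fix disjoint nonempty sets $V^+,V^-\subset V$ of equal size. Call $\sigma\in\mathcal L$ *alternating* if each element of $V^+$ is immediately followed by an element of $V^-$. These *matched pairs* form a perfect matching of $V^+\cup V^-$. For a nonempty set $K$ of alternating linear extensions, let $\Gamma(K)$ be the union of their matchings.

A *weighting* for $K$ is a function $\lambda\ge0$ on $V^+\cup V^-$ that is constant on each component of $\Gamma(K)$. Let $\alpha_\lambda$ equal $\lambda$ on $V^+$, equal $-\lambda$ on $V^-$, and vanish elsewhere.

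**Lemma 4.1.** *If $\lambda$ is a weighting for $K$, then every summand in a $K$-tight decomposition of $\alpha_\lambda$ has the form $\alpha_{\lambda'}$ for a weighting $\lambda'$ for $K$.*

*Proof.* Let $\sigma\in K$. A suffix that separates no matched pair of $\sigma$ has $\alpha_\lambda$-sum zero, and the other suffixes have nonpositive sums. Hence $h_\sigma(\alpha_\lambda)=0$.

Because $h_\sigma\ge0$, every summand $\beta$ has $h_\sigma(\beta)=0$, so all its suffix sums are nonpositive. On a suffix that separates no pair, these sums add up to zero over the summands, so each of them vanishes. Thus $\beta$ vanishes outside $V^+\cup V^-$, sums to zero on each matched pair, and is nonpositive on $V^-$. ∎

Let $\mu$ be a probability distribution on alternating linear extensions. Two players, Splitter and Keeper, play the following game.

- Initially $K$ is the support of $\mu$, and Keeper chooses a component $C$ of $\Gamma(K)$.
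- In each move, Splitter replaces $K$ by a subset with at least half its measure. Keeper then replaces $C$ by a component of the new graph $\Gamma(K)$ that is contained in $C$.
- The game ends when $|C|=2$.

Put $t^*:=\rho(\mathcal L,\mathbf e_{V^+}-\mathbf e_{V^-})$, so that $t^*\le\operatorname{rk}(P)$.

**Proposition 4.2.** *Splitter has a strategy that ends the game within $t^*$ moves. Under this strategy, $\mu(K)\ge2^{-t^*}$ throughout the game.*

*Proof.* Splitter maintains a weighting $\lambda$ for $K$ that is positive on $C$, starting from $\lambda=1$. Initially $\rho(K,\alpha_\lambda)\le t^*$.

Suppose that $|C|>2$, and put $t:=\rho(K,\alpha_\lambda)$. Decompose $\alpha_\lambda$ by Lemma 2.3. By Lemma 4.1, some summand $\alpha_{\lambda'}$ has $\lambda'>0$ on $C$. It has more than two nonzero entries, so it is not a multiple of a root. Therefore $t\ge1$, and there is a partition $K=K_1\sqcup K_2$ with $\rho(K_i,\alpha_{\lambda'})\le t-1$ for $i=1,2$.

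Splitter keeps a part of larger measure and replaces $\lambda$ by $\lambda'$. Shrinking $K$ only refines the components, so $\lambda'$ is still a weighting, and it is positive on whichever component Keeper chooses. Thus each move lowers $\rho(K,\alpha_\lambda)$ by at least one. ∎

### 4.2. Antichains

**Lemma 4.3.** *If $a_1\ge\dots\ge a_p\ge1$ are integers with sum $a$, then $a_1!\cdots a_p!/a!\le2^{-(a-a_1)}$.*

*Proof.* The reciprocal is $\prod_{i\ge2}\binom{a_1+\dots+a_i}{a_i}\ge\prod_{i\ge2}\binom{2a_i}{a_i}\ge2^{a-a_1}$. ∎

**Theorem 4.4.** *Every poset of width $w\ge2$ has $\operatorname{rk}(P)\ge\lfloor w/2\rfloor-1$.*

*Proof.* Put $c:=\lfloor w/2\rfloor$, and divide an antichain with $2c$ elements into halves $V^+$ and $V^-$. A linear extension may list first the elements lying below some member of this antichain, and then the antichain in any order. So each of the $c!$ perfect matchings between $V^+$ and $V^-$ belongs to some alternating linear extension. Choose one for each matching, and let $\mu$ be uniform on them.

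Keeper always chooses a largest available component. Let it have $2c_i$ vertices after move $i$, so that $c_0=c$. At move $i$, the previous component is partitioned into new components, and every remaining matching respects this partition.

A uniformly random matching that respects the earlier partitions is uniform on the previous component. By Lemma 4.3, it respects the new partition with probability at most $2^{-(c_{i-1}-c_i)}$. When the game ends, $c_i=1$ and hence $\mu(K)\le2^{-(c-1)}$. Proposition 4.2 gives $t^*\ge c-1$. ∎

**Corollary 4.5.** *For the Freudenthal triangulation of any box $\prod_{i=1}^d[0,M_i]$ with positive integers $M_i$, the big-M relaxation has split rank at least $\lfloor d/2\rfloor-1$ and at most $O(d)$.*

*Proof.* The cells are the translates $\Delta_\sigma+v$ contained in the box, with $v$ integral. The map $x\mapsto x-\sum_{\sigma,v}z_{\sigma,v}v$ fixes $z$, so it commutes with split closures. It produces the formulation of the antichain with each permutation repeated. The proofs in Sections 2 and 3 allow repetitions, so Theorem 3.2 applies with $w=d$. For the lower bound, restrict to the cells of one unit cube and apply Theorem 4.4. ∎

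## 5. Disjoint unions of chains: the sharp constant

Let $P$ be a disjoint union of $w\ge2$ chains, each with at least $m$ elements. We choose $\mu$ so that Splitter can separate the past from the future at a given time only by nearly fixing the positions of about $w-1$ chains. At distance $\delta$ from the earlier such times, this costs about $(w-1)\log\delta$ moves. Keeper forces this cost once at almost every dyadic scale.

### 5.1. A random schedule

Let $r$ be the largest integer with $2(r+2)2^r+2\le m$, and put $N:=2^r$. Then $r=\log m-O(\log\log m)$. Throughout Sections 5.1 and 5.2, we assume that $r$ exceeds a sufficiently large absolute constant.

Put $k:=\lceil w/r\rceil$ and $u:=\lfloor w/k\rfloor-1$. Then
$$1\le u<r,\qquad w\le kr,\qquad ku\ge w-1-2(k-1)\ge w-1-2w/r.\tag{5.1}$$
Form $k$ disjoint *teams* of chains, each consisting of one *clock* and $u$ *satellites*.

A *job* is a pair of consecutive elements of a chain. Its lower element, the *entry*, belongs to $V^-$, and its upper element, the *exit*, belongs to $V^+$. Both are called *ports*. Divide an initial segment of each satellite into $(r+2)N$ jobs, and an initial segment of each clock into $uN$ jobs. On one clock, shift the jobs up by one place, add the element just below them to $V^+$, and add the element just above them to $V^-$.

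A *schedule* is an ordering of the jobs that respects the chains. It gives a linear extension, which lists the extra element of $V^+$, the jobs, the extra element of $V^-$, and then the unused elements in a fixed order. This linear extension is alternating, and the exit of each job is matched to the entry of the next job.

Let $\mu$ be the distribution produced by the following four steps, in which all choices are independent.

**(S1) Trajectories.** For $0\le j<r$ and $1\le a<2^{r-j}$, let $\psi_{j,a}(n):=\max\{0,2^j-|n-a2^j|\}$. For each satellite $g$, choose coefficients $\xi_{g,j,a}$ uniformly in $[0,1]$, and put
$$\gamma_g(n):=(r+2)n+\Bigl\lfloor\sum_{j,a}\xi_{g,j,a}\psi_{j,a}(n)\Bigr\rfloor,\qquad 0\le n\le N.$$
This is a variant of Lévy's midpoint construction. For fixed $j$, the sum over $a$ interpolates values in $[0,2^j]$ linearly between multiples of $2^j$, so it is $1$-Lipschitz. Hence
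$$\gamma_g(0)=0,\qquad\gamma_g(N)=(r+2)N,\qquad2\le\gamma_g(n)-\gamma_g(n-1)\le2r+2 .$$
The *run* of $g$ at *time* $n\in[N]$ consists of its jobs numbered $\gamma_g(n-1)+1,\dots,\gamma_g(n)$.

**(S2) Cells.** Each team lists its runs by time, and within each time in a fixed order of its satellites. It inserts its $i$th clock job into its $i$th run at a uniformly random place, the two ends included. The result is a *cell*. The $u$ cells at time $n$ form *block* $n$ of the team. Note that the set of clock jobs in block $n$ is not random.

**(S3) Cuts.** For each team and each $1\le j<N/2$, a fair coin decides whether its list is cut after block $2j-1$ or after block $2j$. This divides the list into $N/2$ nonempty *pieces*. Piece $j$ begins with block $2j-2$ or block $2j-1$.

**(S4) Shuffles.** For $j=1,\dots,N/2$ in turn, append the $j$th pieces of the $k$ teams to the schedule in uniformly random order.

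### 5.2. Marks and breaks

Put $T:=wr^2$ and $B:=r^6$. Call a subset $K$ of the support of $\mu$ *dense* if $\mu(K)\ge2^{-T}$. The *color* of a port is its component in $\Gamma(K)$. Both ends of every matched pair of every $\sigma\in K$ have the same color. A *color change* is a pair of consecutive ports of a chain with different colors.

Time $n$ is *marked* by a component $C$ if, for at least $(1-1/r)k$ teams, all ports of the clock jobs in block $n$ lie in $C$. A time has at most one mark. We will use the following monotonicity, which is immediate from the definition.

**(M)** If $K'\subset K$ and $n$ is marked by $C'$ for $K'$, then for $K$ it is marked by the component containing $C'$.

**Lemma 5.1.** *Let $K$ be dense.*

(a) *The satellites have $O(wr^4)$ color changes in total.*

(b) *Among any $B$ consecutive times, at least one is marked.*

*Proof.* By averaging, fix the trajectories so that the conditional probability of $K$ is at least $2^{-T}$. This fixes the set of jobs in each cell. A *fault* is either a cell whose ports have more than one color, or a pair of consecutive monochromatic cells of a team with different colors.

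*There are $O(rT)$ faults.* Consider a cell. As the place of insertion varies, the clock job's exit is matched to each entry of the run, and its entry is matched to each exit of the run. When the clock job is inserted first, the exit of the run's first job is matched to the entry of its second job. These pairs connect all ports of the cell.

So if the cell is not monochromatic, one of its at most $2r+3$ places of insertion is incompatible with $K$. If there are $p$ such cells, then $(1-1/(2r+3))^p\ge2^{-T}$, whence $p\le(2r+3)T$.

At a fault of the second kind, the list must be cut, since otherwise a matched pair has two colors. Each coin makes only one cut, so these faults prescribe the outcomes of distinct coins. There are therefore at most $T$ of them.

*Part (a).* A color change inside a run lies in a cell that is a fault, and a cell contains $O(r)$ ports. A color change between two successive runs of a satellite forces a fault in the stretch of the team's list from the first of their cells to the second. Each fault lies in $O(u)$ such stretches. The total is $O(r)\cdot O(rT)=O(wr^4)$.

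*Part (b).* Now fix the insertions and cuts as well, keeping the conditional probability of $K$ at least $2^{-T}$. Group the $j$th pieces into classes by the color of their first port, and let $k_j$ be the size of a largest class.

Condition on the earlier shuffles. In an order compatible with $K$, the class of each piece is dictated by the color of the element just before it. Such an order is therefore determined by the relative orders within the classes. By Lemma 4.3, the $j$th shuffle is compatible with probability at most $2^{-(k-k_j)}$. Hence $\sum_j(k-k_j)\le T$.

Let $f_j$ be the number of teams whose blocks $2j-2$ and $2j-1$ together are not monochromatic, with block $0$ taken to be empty. Each such team has a fault within these two blocks, so $\sum_jf_j=O(rT)$.

For at least $k_j-f_j$ teams, all of block $2j-1$ has the color of the largest class. Thus time $2j-1$ is marked unless $k-k_j+f_j>k/r$. By (5.1), the number of these exceptional $j$ is $O(r^2T/k)=O(r^5)$. This is less than the number of odd times among any $B$ consecutive ones. ∎

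Call $n$ a *break* of $K$ if $n$ and some $n'$ with $n<n'\le n+B$ are marked by different components. Put
$$\kappa:=(1-2/r)(w-1-2w/r),$$
so that $\kappa\ge w/4$ and $\kappa\ge w-1-4w/r$.

**Lemma 5.2.** *Let $n$ be a break of a dense set $K$. There are a set $G$ of at least $\kappa$ satellites and sets $Y_g\subset\mathbb Z$, $g\in G$, of average size $O(r^{11})$, with the following property. Every outcome of (S1)–(S4) that yields a member of $K$ has $\gamma_g(n)\in Y_g$ for all $g\in G$.*

*Proof.* Let $n$ and $n'$ be marked by $C\ne C'$. At least $(1-2/r)k$ teams count toward both marks. Let $G$ be the set of their satellites, so that $|G|\ge\kappa$ by (5.1).

Consider an outcome that yields a member of $K$, and let $g\in G$. In every cell, a port of the clock job is matched to a port of the run. So the run of $g$ at time $n$ has a port in $C$, and its run at time $n'$ has a port in $C'$. Hence $g$ has a color change at a job whose number is within $(2r+2)B$ of $\gamma_g(n)$.

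Let $Y_g$ consist of all integers within this distance of the number of a job of $g$ involved in a color change. Lemma 5.1(a) gives $\sum_{g\in G}|Y_g|=O(rB\cdot wr^4)=O(wr^{11})$, and $|G|\ge w/4$. ∎

### 5.3. The lower bound

**Theorem 5.3.** *If $P$ is a disjoint union of $w\ge2$ chains, each with at least $m\ge4$ elements, then*
$$\operatorname{rk}(P)\ge\tfrac{w-1}{2}\log^2m-O(w\log m\log\log m).$$

*Proof.* The statement is trivial for bounded $m$, so let $r$ be large. We bound $t^*$ from below, and we may assume that $t^*\le T$. Let Splitter follow Proposition 4.2, so that every set $K$ in the game is dense. Put
$$s:=r-\lceil13\log r\rceil,\qquad\delta_i:=2^{r-i-1}/r .$$

*Step 1: Keeper's strategy.* Keeper records breaks $n_1,\dots,n_s$ while shrinking a real interval, which starts as $J_1:=[\delta_1,N-\delta_1]$. Before each choice of a component, Keeper repeats the following operation for as long as possible.

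If the current interval $J_i$ contains two times with different marks, then it contains two successive marked times with different marks. By Lemma 5.1(b), the earlier one is a break. Record it as $n_i$, and let $J_{i+1}$ be the longer part of $J_i\setminus(n_i-\delta_{i+1},n_i+\delta_{i+1})$.

We stop as soon as $s$ breaks have been recorded. The lengths satisfy $|J_{i+1}|\ge|J_i|/2-\delta_{i+1}$, so induction gives
$$|J_i|\ge2^{r-i+1}\Bigl(1-\frac{i}{2r}\Bigr)\ge2^{r-i}\ge r^{13}\qquad(i\le s).$$
In particular, $J_i$ contains at least two marked times.

When the operation no longer applies, all marked times in $J_i$ have the same mark, and Keeper chooses that component. By (M), and because the intervals are nested, it is contained in Keeper's previous choice. It contains the ports of at least two clock jobs, so the game does not end.

Splitter ends the game within $t^*$ moves, so all $s$ breaks must be recorded by then. By construction,
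$$n_i\text{ is at distance at least }\delta_i\text{ from each of }0,\ N,\ n_1,\dots,n_{i-1}.\tag{5.2}$$

Let $G_i$ and $Y_{g,i}$ be the sets that Lemma 5.2 provides when $n_i$ is recorded. The last set $K$ is contained in all the earlier ones, so
$$2^{-t^*}\le\mu(K)\le\Pr\bigl[\gamma_g(n_i)\in Y_{g,i}\text{ for all }i\le s\text{ and }g\in G_i\bigr].\tag{5.3}$$
From now on, the times $n_i$ and the sets $G_i$ and $Y_{g,i}$ are fixed.

*Step 2: the probability in (5.3).* For each $i$, choose $j$ with $\delta_i/4<2^j\le\delta_i/2$, and let $a$ be an integer nearest to $n_i/2^j$. By (5.2), $\phi_i:=\psi_{j,a}$ is one of the functions in (S1). It satisfies $\phi_i(n_i)\ge\delta_i/8$, and it vanishes at distance at least $\delta_i$ from $n_i$. Thus $\phi_i$ vanishes at $n_1,\dots,n_{i-1}$, and in particular $\phi_1,\dots,\phi_s$ are distinct.

Condition on the coefficients of all other functions. Then reveal, for all satellites, the coefficients of $\phi_1,\dots,\phi_s$ in this order. The values $\gamma_g(n_i)$ are determined at step $i$. Given the earlier steps, they are independent over $g$, and each takes any one value with probability at most $8/\delta_i$.

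By the AM–GM inequality, the conditions for $n_i$ hold with conditional probability at most
$$\prod_{g\in G_i}\frac{8|Y_{g,i}|}{\delta_i}\le\Bigl(\frac{O(r^{11})}{\delta_i}\Bigr)^{|G_i|}\le\bigl(r^{13}\,2^{-(r-i)}\bigr)^{\kappa}.$$
The last step uses $|G_i|\ge\kappa$ and $r^{13}\le2^{r-i}$. Multiplying over $i$ and using (5.3), we obtain
$$t^*\ge\kappa\sum_{i=1}^s(r-i-13\log r)\ge\frac{w-1}{2}r^2-O(wr\log r).$$
Finally, $r=\log m-O(\log\log m)$. ∎

**Corollary 5.4.** *For $d\ge4$ and $2\le w\le d$, the largest value of $\operatorname{rk}(P)$ over posets with $d$ elements and width $w$ is $\Theta(w\log^2(2d/w))$. As $d/w\to\infty$, it is $(1+o(1))\frac{w-1}{2}\log^2(d/w)$, uniformly in $w$.*

*Proof.* Theorem 3.2 gives the upper bounds. For the lower bounds, take $w$ disjoint chains whose sizes differ by at most one. If $d/w$ exceeds a large constant, use Theorem 5.3 with $m=\lfloor d/w\rfloor$. Otherwise, use Theorem 4.4 if $w\ge4$. If $w\le3$, the rank is at least one by [11, Theorem 3.6]. ∎

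**Remark 5.5 (Cutting versus branching).** Take two chains with $2c+2$ and $2c$ elements, each carrying $c$ jobs as in Section 5.1, and put $\alpha:=\mathbf e_{V^+}-\mathbf e_{V^-}$. The $\binom{2c}{c}$ schedules have distinct matchings. For two of them, $\sigma$ and $\tau$, the graph $\Gamma(\{\sigma,\tau\})$ has a component with more than two vertices. By Lemmas 2.3 and 4.1, $(F_\alpha)$ fails on $\mathcal R[\{\sigma,\tau\}]$.

Now consider a branch-and-bound tree that proves $(F_\alpha)$ from $\mathcal R$ by branching on arbitrary splits in $z$. Its leaves are convex, so no leaf contains both $\mathbf e_\sigma$ and $\mathbf e_\tau$. The tree therefore has at least $\binom{2c}{c}$ leaves and depth at least $d/2-O(\log d)$. By Theorem 3.2, $O(\log^2d)$ rounds of cuts suffice.

**Remark 5.6 (Open problems).** The leading constant is open when $d/w$ is bounded, and in particular for the Freudenthal triangulation. We do not know whether the factor $\log\log m$ in Theorem 5.3 can be removed. It would also be interesting to find a combinatorial parameter that gives the rank of every individual poset within a constant factor.
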